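\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Global convergence of projected stochastic gradient descent for the phonon reflection coefficient under two measurement designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The thermal resistance of a solid interface is described by a frequency-dependent reflection coefficient in the phonon transport equation. Gamba, Li and Nair proposed to recover this coefficient from surface temperatures by applying stochastic gradient descent (SGD) to a least-squares loss. Their convergence result is local, and it depends on an injectivity assumption.

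We prove global convergence with no such assumption. The slab is heated by suitably normalized isotropic step sources, one for each of $I$ frequency bands. The iterates are constant on each band and are projected to $[0,1]$. We treat two designs, both for arbitrary slab thickness. If the mean free path is constant, as in the model of Gamba, Li and Nair, one sufficiently late temperature reading per source is enough. If the mean free path and the group velocity are only bounded above and below, two rapidly modulated readings per source are enough, provided the bands are narrow. For exact data from a bandwise constant coefficient, SGD reaches mean-square error $\epsilon$ from every initial guess in $O(I\log(1/\epsilon))$ steps. For noisy data we give error bounds. For H\"older coefficients on a compact frequency interval and Gaussian noise, these bounds attain the minimax rate among all adaptive experiments of bounded strength.
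\end{abstract}

\section{Introduction}

In a crystalline solid, heat is carried by phonons. When a phonon meets the interface with a second solid it is reflected with some probability $\eta(\omega)$, which depends on its frequency $\omega$. These reflections produce the thermal boundary resistance. Since the interface is buried, $\eta$ has to be found indirectly. One heats the exposed surface, records its temperature, and fits a phonon transport model to the record~\cite{Hua}.

Gamba, Li and Nair~\cite{GLN} gave this procedure a mathematical form. Each pair $\gamma$ of a source and a detector produces one number $\M_\gamma(\eta)$, and the mean squared mismatch with the data is minimized by stochastic gradient descent (SGD). They derive a maximum principle and the Lipschitz continuity of $\nabla\M_\gamma$. For convergence they appeal to a theorem of Jin, Zhou and Zou~\cite{JZZ}, which requires the tangential cone condition of~\cite{HNS}. In~\cite[Section 4.2]{GLN} this condition is obtained in a small ball around the minimizer, under the assumption that
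\begin{equation}\label{eq:old}
|\M_\gamma(\eta)-\M_\gamma(\zeta)|>M_\gamma\|\eta-\zeta\|_2\qquad\text{for each single }\gamma\text{ and all }\eta\neq\zeta .
\end{equation}
No rate is given. Moreover, a continuous real function is never injective on an open subset of the plane, so \eqref{eq:old} cannot hold once there are two unknowns. The computations in~\cite{GLN} are much more favorable than this theory. With forty unknowns, the error decays exponentially from several rough initial guesses until it reaches a plateau.

In this article we prove that SGD has this behavior for two explicit designs. Both use isotropic sources that are switched on at time zero and then kept constant, each confined to one of $I$ frequency bands. Up to their amplitudes, these are the sources used numerically in~\cite{GLN}. Design A assumes a constant mean free path, which is the case in~\cite{GLN}, and reads the temperature after an explicit time $t_*$. Design B allows any mean free path and group velocity that are bounded above and below. It uses narrow bands and two rapidly modulated detectors, in any time window longer than the slowest round trip at normal incidence. In both designs, and for every slab thickness, we obtain the following.
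\begin{itemize}
\item SGD on bandwise constant coefficients, projected to $[0,1]$, converges from every initial guess. The convergence is geometric, up to an error proportional to the noise and to the error of the band approximation. The contraction over $I$ steps is uniform in $I$ (Theorem~\ref{thm:main}).
\item These finitely many readings determine a bandwise constant coefficient, with a Lipschitz constant independent of $I$. For exact data the loss has no spurious critical point (Corollary~\ref{cor:stab}).
\item Suppose that the frequency interval is compact, the material functions are nondegenerate on it, and $\eta$ is H\"older continuous of order $p\le1$. Then $n$ readings with Gaussian noise give mean-square error $O(n^{-2p/(2p+1)})$. No algorithm has a better rate, even if it chooses sources and detectors of bounded strength adaptively (Theorem~\ref{thm:minimax}).
\end{itemize}

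The upper bounds all follow from one coercivity inequality, valid on the whole admissible set (Theorem~\ref{thm:coer}). In Design A the multiply scattered phonons are not a small perturbation. For slabs thicker than three mean free paths and sufficiently late readings, the loss can be nonconvex and the tangential cone condition fails on the admissible set (Appendix~\ref{app}). The inequality comes instead from a Harnack-type bound that is uniform in the thickness (Lemma~\ref{lem:harnack}).

The results have limits. Our convergence constants deteriorate exponentially with the optical thickness. The time $t_*$ is only sufficient, and it is much larger than the final time in the computations of~\cite{GLN}. The transport equation is assumed to be solved exactly, and we report no computations.

Several later works address the well-posedness of this inverse problem. Li and Sun~\cite{LS} proved that the source-to-temperature map determines the reflection coefficients in a two-layer model. Chen, Gamba, Li and Nair~\cite{CGLN} studied how stability is lost in the diffusive regime. Chen, Gamba, Li and Wang~\cite{CGLW} applied SGD to the recovery of the relaxation time, relying on general optimization results that, in the absence of convexity, only make the gradient small. We are not aware of an earlier proof that SGD converges to the true reflection coefficient.

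For other inverse problems, Lipschitz or H\"older stability gives local convergence of the Landweber iteration~\cite{dHQS}. SGD was introduced into optical tomography in~\cite{CLL}, and experiments that make a kinetic least-squares problem locally well-posed were designed in~\cite{HKLT}. Global convergence has been obtained by replacing the loss with a Carleman-weighted functional~\cite{KLNY}, and for Newton's method in a Robin problem with specially chosen measurements~\cite{Harrach}. We borrow three ideas. The use of fast modulation to suppress scattering in angularly averaged data is due to Bal, Jollivet, Langmore and Monard~\cite{BJLM,BM}. Our coercivity inequality is a restricted secant inequality in the sense of~\cite{ZY}, and the recursion that turns it into rates is standard~\cite{MB}. The lower bound uses Assouad's method~\cite{Tsy}, and parallels the fact that adaptive sampling does not improve H\"older regression~\cite{CWN}.

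Section~\ref{sec:model} describes the model and the two designs. Section~\ref{sec:sgd} contains the algorithm and the main theorem, which is proved in Section~\ref{sec:prop}. The minimax rate is the subject of Section~\ref{sec:opt}.

\section{The model and the inverse problem}\label{sec:model}

\subsection{The linearized phonon transport equation}

The first solid occupies $0<x<H$. The frequency set $\Omega\subset(0,\infty)$ is an interval, or a finite grid on which $\rd\omega$ denotes positive quadrature weights. The group velocity $v$, the relaxation time $\tau$ and the linearized equilibrium $g^*$ are known positive Borel functions on $\Omega$. We assume throughout that $g^*$ and $g^*/\tau$ are integrable, and that the mean free path $\ell=v\tau$ satisfies
\[
0<\ell_-\le \ell(\omega)\le \ell_+<\infty .
\]
Let $m$ be the probability measure on $\Omega$ proportional to $(g^*/\tau)\,\rd\omega$. The deviation $g(t,x,\mu,\omega)$ from equilibrium vanishes for $t<0$ and solves
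\begin{equation}\label{eq:pte}
\begin{cases}
\partial_tg+\mu v\,\partial_xg=\dfrac{g^*T-g}{\tau},\qquad
T(t,x)=\dfrac12\displaystyle\int_\Omega\int_{-1}^1\frac{g}{g^*}\,\rd\mu\,\rd m,\\[2mm]
g(t,0,\mu,\omega)=g^*(\omega)\varphi(t,\mu,\omega),\qquad\mu>0,\\[1mm]
g(t,H,-\mu,\omega)=\eta(\omega)\,g(t,H,\mu,\omega),\qquad\mu>0 .
\end{cases}
\end{equation}
Here $T$ is the temperature deviation and $\varphi$ is the source. The coefficient $\eta$ belongs to the set $\A$ of Borel functions $\Omega\to[0,1]$. Solutions are understood along characteristics; see Section~\ref{sec:mp}.

The model analyzed in~\cite{GLN} is the case $\Omega=(0,\infty)$, $H=1$, $v=\omega$, $\tau=1/\omega$ and $g^*=\omega^2e^\omega/(e^\omega-1)^2$. It has $\ell\equiv1$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(m)$, and $\|\cdot\|_1$ for the norm of $L^1(m)$. We also set
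\[
\Lambda=\frac{3\big((H+\ell_+)^2+\ell_+^2\big)}{2\ell_-^2}\ge3,\qquad
E_n(z)=\int_0^1\mu^{n-2}e^{-z/\mu}\,\rd\mu=\int_1^\infty s^{-n}e^{-zs}\,\rd s .
\]

\subsection{Sources, detectors and the loss}

Partition $\Omega$ into Borel sets $\Omega_1,\dots,\Omega_I$, called bands, with masses $m_i=m(\Omega_i)>0$. The $i$th experiment uses the source
\begin{equation}\label{eq:source}
\varphi_i=\sqrt{I/m_i}\;\one_{\{t\ge0\}}\one_{\Omega_i}(\omega).
\end{equation}
Let $T_i$ be the resulting temperature. A detector is a finite signed measure $\psi_j$ on $[0,\infty)$, and the readings are
\[
\M_{ij}(\eta)=\int T_i(t,0)\,\psi_j(\rd t),\qquad 1\le i\le I,\quad 1\le j\le J .
\]
On data vectors we use the inner product $(y,y')=\frac1{IJ}\sum_{ij}y_{ij}y'_{ij}$ and its norm $|y|$. Let $\A_I\simeq[0,1]^I$ consist of the functions in $\A$ that are constant on each band. Given data $d$, we minimize the loss of~\cite{GLN},
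\[
L(\eta)=|\M(\eta)-d|^2=\frac1{IJ}\sum_{ij}\big(\M_{ij}(\eta)-d_{ij}\big)^2,\qquad\eta\in\A_I .
\]
Put $K=\Lambda^2\max_j\|\psi_j\|_{TV}$. We consider two choices of detectors, each with its own constant $\kappa$.

\medskip\noindent\textbf{Design A (late readings).} The mean free path is constant, $\ell=\ell_-=\ell_+$. Set
\begin{equation}\label{eq:A}
\kappa=\frac{E_2(2H/\ell)^2}{16},\qquad W=\frac{8\Lambda^4}{\kappa},\qquad
t_*=\min\big\{2\Lambda W\bar\tau,\ (2\Lambda+1)\tau_+\log W\big\},
\end{equation}
where $\bar\tau=\max_im_i^{-1}\int_{\Omega_i}\tau\,\rd m<\infty$ and $\tau_+=\sup\tau\le\infty$. The detectors are any $J\ge1$ probability measures on $[t_*,\infty)$. The main example is $J=1$ and $\psi_1=\delta_{t_{\max}}$ with $t_{\max}\ge t_*$.

\medskip\noindent\textbf{Design B (modulated readings).} The velocity satisfies $0<v_-\le v\le v_+<\infty$. Fix $t_{\max}>2H/v_-$ and a real function $\chi\in C_c^\infty((0,t_{\max}))$ equal to $1$ on $[2H/v_+,2H/v_-]$. There are $J=2$ detectors, with densities given by
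\[
\psi_1(t)+\ri\psi_2(t)=-k\frac{\rd}{\rd t}\big(\chi(t)e^{-\ri kt}\big).
\]
The modulation frequency satisfies $k\ge k_*$, where $k_*$ depends only on $H,\ell_\pm,v_\pm,\chi$ and is fixed in Section~\ref{sec:B}. The round-trip time $t_\omega=2H/v(\omega)$ is required to vary by at most $2/k$ on each band. Set
\begin{equation}\label{eq:B}
\beta=\frac{v_-}{4H}e^{-2H/\ell_-},\qquad\kappa=\frac{\beta^2}{16}.
\end{equation}

\begin{remark}\leavevmode
\begin{itemize}
\item In both designs $\kappa$ and $K$ are independent of the partition.
\item Design A covers the model of~\cite{GLN} on the whole half-line, with any finite partition. If $\tau$ is bounded, then $t_*\le C(1+H/\ell)^3\tau_+$ for all partitions, with an absolute constant $C$.
\item On a grid with one point per band, \eqref{eq:source} is a multiple of the Kronecker source of~\cite{GLN}. The equation is linear in $\varphi$, so data taken with other amplitudes can be rescaled. The rescaling weights the residuals, and our proof for Design A uses these particular weights.
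\end{itemize}
\end{remark}

\section{Stochastic gradient descent}\label{sec:sgd}

Gradients are taken in the space of bandwise constant functions, with the inner product of $L^2(m)$. Thus $\nabla\M_\gamma$ equals $m_i^{-1}\partial\M_\gamma/\partial(\eta|_{\Omega_i})$ on $\Omega_i$. Its computation by a forward and an adjoint solve is described in~\cite{GLN}. Let $\Pi f=\min\{1,\max\{0,f\}\}$. On bandwise constant functions this is the nearest-point projection onto $\A_I$.

\begin{algo}\label{alg}
Choose $\eta_0\in\A_I$ and step sizes $\alpha_n>0$. For $n=0,1,\dots$:
\begin{itemize}
\item[I.] draw $\gamma_n=(i_n,j_n)$ uniformly and independently of the past;
\item[II.] obtain the datum $y_n=d_{\gamma_n}+\xi_n$;
\item[III.] set $\eta_{n+1}=\Pi\big[\eta_n-2\alpha_n\big(\M_{\gamma_n}(\eta_n)-y_n\big)\nabla\M_{\gamma_n}(\eta_n)\big]$.
\end{itemize}
\end{algo}

We assume that, given the past and $\gamma_n$, the noise $\xi_n$ has mean zero and variance at most $\sigma^2$. The case $\sigma=0$ is that of a stored data set, as in~\cite{GLN}. The case $\sigma>0$ describes a new measurement at each step.

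\begin{theorem}\label{thm:main}
Assume Design A or Design B. Let $\eta_*\in\A$ and $|d-\M(\eta_*)|\le\delta$. Let $\eta_*^I\in\A_I$ be the function whose values are the $m$-averages of $\eta_*$ over the bands, and put
\[
\varepsilon=\delta+K\|\eta_*-\eta_*^I\|,\qquad n_0=8K^4I/\kappa^2 .
\]
The following hold for every $\eta_0\in\A_I$ and every $n\ge0$.
\begin{itemize}
\item[(i)] If $\alpha_n=\alpha\le1/(\kappa n_0)$, then
\[
\E\|\eta_n-\eta_*^I\|^2\le(1-2\alpha\kappa)^n\|\eta_0-\eta_*^I\|^2+\frac{5K^2\varepsilon^2}{2\kappa^2}+\frac{2\alpha K^2I\sigma^2}{\kappa}.
\]
\item[(ii)] If $\alpha_n=1/(\kappa(n+n_0))$, then
\[
\E\|\eta_n-\eta_*^I\|^2\le\frac{n_0^2}{(n+n_0)^2}+\frac{5K^2\varepsilon^2}{2\kappa^2}+\frac{4K^2I\sigma^2}{\kappa^2(n+n_0)}.
\]
\end{itemize}
\end{theorem}

In particular, if $\eta_*\in\A_I$ and $\delta=\sigma=0$, the largest step in (i) gives
\[
\E\|\eta_n-\eta_*\|^2\le\exp\Big(-\frac{\kappa^2}{4K^4}\,\frac nI\Big).
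\]

\section{Properties of the equation and convergence of the iteration}\label{sec:prop}

We begin with upper bounds for the forward map. We then state the coercivity inequality and deduce Theorem~\ref{thm:main} from it. The last two subsections prove the inequality, one for each design.

\subsection{A maximum principle}\label{sec:mp}

It is convenient to allow bounded complex Borel sources defined for all $t\in\R$. For $\mu\in(0,1]$ and $\omega\in\Omega$, a free flight across a depth $r\ge0$ acts on functions of time by
\[
(S_rf)(t)=e^{-r/(\mu\ell)}f\big(t-r/(\mu v)\big).
\]
Along characteristics, \eqref{eq:pte} states that $u=g/g^*$ satisfies
\[
u(x,\mu)=S_x\varphi+\int_0^xS_{x-y}T(y)\frac{\rd y}{\mu\ell},\qquad
u(x,-\mu)=\eta S_{H-x}u(H,\mu)+\int_x^HS_{y-x}T(y)\frac{\rd y}{\mu\ell}.
\]
Averaging in $\mu$ and $\omega$ gives a closed equation,
\begin{equation}\label{eq:peierls}
T=q_\eta+P_\eta T,\qquad P_\eta=P_0+Q_\eta,
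\end{equation}
where
\begin{align*}
q_\eta(x)&=\frac12\int_\Omega\int_0^1\big(S_x+\eta S_{2H-x}\big)\varphi\,\rd\mu\,\rd m,\\
(P_0f)(x)&=\frac12\int_\Omega\int_0^1\int_0^HS_{|x-y|}f(y)\frac{\rd y}{\mu\ell}\,\rd\mu\,\rd m,\\
(Q_hf)(x)&=\frac12\int_\Omega h(\omega)\int_0^1\int_0^HS_{2H-x-y}f(y)\frac{\rd y}{\mu\ell}\,\rd\mu\,\rd m .
\end{align*}
We solve \eqref{eq:peierls} in the space of bounded Borel functions on $\R\times[0,H]$, with the supremum norm. In this space $\|Q_h\|\le\frac12\|h\|_1$. The next estimates involve only the integral of the source in frequency, which makes them uniform for narrow bands.

\begin{theorem}\label{thm:mp}
Let $|\varphi(t,\mu,\omega)|\le\bar\varphi(\omega)$. For $\eta\in\A$, equation \eqref{eq:peierls} has a unique bounded solution, $T_\eta=\sum_{n\ge0}P_\eta^nq_\eta$, and $\|T_\eta\|_\infty\le\Lambda\|\bar\varphi\|_1$. If $\zeta\in\A$ and $h=\eta-\zeta$, then
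\begin{equation}\label{eq:lipT}
\|T_\eta-T_\zeta\|_\infty\le\frac\Lambda2\|h\bar\varphi\|_1+\frac{\Lambda^2}2\|h\|_1\|\bar\varphi\|_1 .
\end{equation}
\end{theorem}

\begin{proof}
We have $|P_\eta f|\le P_1|f|$, where $P_1$ corresponds to $\eta\equiv1$. Let $\Xi=\mu\ell(\omega)Z$, where $\mu$ is uniform on $[-1,1]$, $\omega$ has law $m$, $Z$ is exponential with mean one, and the three are independent. Then $\E\Xi=0$ and $\E\Xi^2\ge\frac23\ell_-^2$. If $f$ is independent of time and is extended evenly about $x=H$, then
\[
(P_1f)(x)=\E\big[f(x+\Xi);\ 0\le x+\Xi\le2H\big].
\]
Consider on $\R$ the function
\[
V(x)=\frac3{2\ell_-^2}\big((H+\ell_+)^2+\ell_+^2-(x-H)^2\big).
\]
It satisfies $0<V\le\Lambda$ on $[0,2H]$, and $\E V(x+\Xi)\le V(x)-1$.

Condition on $\mu$, $\omega$ and the event $x+\Xi\notin[0,2H]$. The overshoot is then exponential with mean $\nu=|\mu|\ell\le\ell_+$, so $(x+\Xi-H)^2$ has conditional mean $(H+\nu)^2+\nu^2$. This event therefore contributes a nonnegative amount to $\E V(x+\Xi)$. Hence
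\begin{equation}\label{eq:barrier}
P_1V\le V-1,\qquad\text{and by iteration}\qquad\sum_{n\ge0}P_1^n1\le V\le\Lambda .
\end{equation}
Also $P_1V\le(1-1/\Lambda)V$, so the Neumann series converges in norm, and $\|(\Id-P_\eta)^{-1}\|\le\Lambda$. The first bound follows from $|q_\eta|\le\|\bar\varphi\|_1$. The second follows from $|q_\eta-q_\zeta|\le\frac12\|h\bar\varphi\|_1$ and the identity
\begin{equation}\label{eq:diff}
(\Id-P_\eta)(T_\eta-T_\zeta)=q_\eta-q_\zeta+Q_hT_\zeta .
\end{equation}
\end{proof}

If $\varphi$ vanishes for $t<0$, so does every term of the series, and we recover the solution of \eqref{eq:pte}. Since $P_\eta$ and $q_\eta$ are affine in $\eta$, the map $\M$ is smooth in a neighborhood of the cube $\A_I$. Consequently any Lipschitz bound on the cube also bounds the derivative at every point of the cube.

We will repeatedly pass from bounds on single readings to bounds on the data vector. By the Cauchy--Schwarz and Minkowski inequalities, if
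\begin{equation}\label{eq:conv}
|y_{ij}|\le\sqrt{Im_i}\Big(\frac{c_1}{m_i}\int_{\Omega_i}|h|\,\rd m+c_2\|h\|_1\Big)\quad\text{for all }i,j,
\end{equation}
then $|y|\le(c_1+c_2)\|h\|$ and $|y_{ij}|\le\sqrt I(c_1+c_2)\|h\|$. Applied to \eqref{eq:lipT}, this gives
\begin{equation}\label{eq:upper}
|\M(\eta)-\M(\zeta)|\le K\|\eta-\zeta\|\ \text{ on }\A,\qquad
\|\M'(\eta)\|\le K,\quad\|\nabla\M_{ij}(\eta)\|\le K\sqrt I\ \text{ on }\A_I .
\end{equation}

\subsection{Coercivity and convergence for noisy data}

The following inequality takes the place of both \eqref{eq:old} and the tangential cone condition.

\begin{theorem}\label{thm:coer}
In Design A and in Design B, for all $\eta,\zeta\in\A_I$,
\begin{equation}\label{eq:coer}
\big(\M(\eta)-\M(\zeta),\ \M'(\eta)(\eta-\zeta)\big)\ge\kappa\|\eta-\zeta\|^2 .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:coer}]
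By \eqref{eq:upper} and \eqref{eq:coer} we have $\kappa\le K^2$, hence $n_0\ge8$. We also have $|d-\M(\eta_*^I)|\le\varepsilon$. For $\eta\in\A_I$ and $h=\eta-\eta_*^I$ it follows that
\begin{equation}\label{eq:drift}
\big(\M(\eta)-d,\M'(\eta)h\big)\ge\kappa\|h\|^2-K\varepsilon\|h\|,\qquad
|\M(\eta)-d|^2\le2K^2\|h\|^2+2\varepsilon^2 .
\end{equation}
Let $h_n=\eta_n-\eta_*^I$, and let $\E_n$ be the expectation given the first $n$ steps. The projection is nonexpansive and fixes $\eta_*^I$. Expanding the square and using \eqref{eq:upper} and \eqref{eq:drift}, we get
\[
\E_n\|h_{n+1}\|^2\le\|h_n\|^2-4\alpha_n\big(\kappa\|h_n\|^2-K\varepsilon\|h_n\|\big)
+4\alpha_n^2K^2I\big(2K^2\|h_n\|^2+2\varepsilon^2+\sigma^2\big).
\]
Now $4K\varepsilon\|h_n\|\le\kappa\|h_n\|^2+4K^2\varepsilon^2/\kappa$. In both cases of the theorem $8\alpha_nK^4I\le\kappa$, and so $8\alpha_nK^2I\le\kappa/K^2\le K^2/\kappa$. Therefore
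\begin{equation}\label{eq:step}
\E_n\|h_{n+1}\|^2\le(1-2\alpha_n\kappa)\|h_n\|^2+\frac{5\alpha_nK^2\varepsilon^2}{\kappa}+4\alpha_n^2K^2I\sigma^2 .
\end{equation}
Summing a geometric series proves (i).

For (ii), put $x_n=\E\|h_n\|^2-5K^2\varepsilon^2/(2\kappa^2)$, $B=4K^2I\sigma^2/\kappa^2$ and $N=n+n_0$. Then $x_0\le1$ and $x_{n+1}\le(1-2/N)x_n+B/N^2$. We have
\[
\frac{N-2}{N^3}\le\frac1{(N+1)^2},\qquad\frac{N-1}{N^2}\le\frac1{N+1},
\]
so induction gives $x_n\le n_0^2/N^2+B/N$.
\end{proof}

\begin{corollary}\label{cor:stab}
In either design, $\|\eta-\zeta\|\le(K/\kappa)|\M(\eta)-\M(\zeta)|$ on $\A_I$. In the setting of Theorem~\ref{thm:main}, suppose that $\eta\in\A_I$ is a constrained critical point, that is, $\langle\nabla L(\eta),\zeta-\eta\rangle\ge0$ for all $\zeta\in\A_I$. Then $\|\eta-\eta_*^I\|\le K\varepsilon/\kappa$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:coer} and \eqref{eq:upper}. For the second, take $\zeta=\eta_*^I$ and use \eqref{eq:drift}.
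\end{proof}

\begin{remark}
The iteration in~\cite{GLN} has no projection, and \eqref{eq:step} gives a local result for it too. Let $\varepsilon=\sigma=0$, use the steps in (i), and let $\eta_*$ lie at distance $\rho>0$ from the boundary of $\A_I$. Then $\|h_n\|^2$ is a nonnegative supermartingale that tends to zero almost surely. By the maximal inequality, the projection is never active with probability at least $1-\|h_0\|^2/\rho^2$.
\end{remark}

\subsection{Coercivity for late readings}\label{sec:A}

In this subsection $\ell$ is constant, and we choose the unit of length so that $\ell=1$. We first study the stationary problem. On functions independent of time we have $Q_\eta=sQ$, where $s=\int\eta\,\rd m$ and
\[
(P_0f)(x)=\frac12\int_0^HE_1(|x-y|)f(y)\,\rd y,\qquad(Qf)(x)=\frac12\int_0^HE_1(2H-x-y)f(y)\,\rd y .
\]
For $s\in[0,1]$ let $U_s=(\Id-P_0-sQ)^{-1}$. This is a positive operator, and $U_sf\ge f$ for $f\ge0$. Define
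\[
q_a(x)=\tfrac12E_2(x),\qquad q_b(x)=\tfrac12E_2(2H-x),\qquad a(s)=(U_sq_a)(0),\qquad b(s)=(U_sq_b)(0).
\]
In particular $b(s)\ge\frac12E_2(2H)$.

Let $\M^\infty$ denote the readings obtained when the factor $\one_{\{t\ge0\}}$ is removed from \eqref{eq:source}. For $\eta\in\A_I$, equation \eqref{eq:peierls} gives
\begin{equation}\label{eq:F}
\M^\infty_{ij}(\eta)=\sqrt{Im_i}\;F(\eta)\big|_{\Omega_i},\qquad F(\eta)=a(s)+b(s)\eta,\qquad s=\int\eta\,\rd m .
\end{equation}
Under this correspondence the inner product of data vectors becomes that of $L^2(m)$.

The resolvent identity $U_s-U_r=(s-r)U_rQU_s$ shows that the divided differences of $a$ and $b$ are
\[
a[r,s]=(U_rQU_sq_a)(0),\qquad b[r,s]=(U_rQU_sq_b)(0).
\]
For $r=s$ they are the derivatives. The key fact is that $b$ cannot vary too quickly, whatever the thickness.

\begin{lemma}\label{lem:harnack}
For all $H>0$ and $r,s\in[0,1]$,
\[
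0\le b[r,s]\le a[r,s],\qquad(1-s)\,b[r,s]\le4\,b(r).
\]
\end{lemma}

\begin{proof}
The first claim holds because $0\le q_b\le q_a$ on $[0,H]$. For the second, write $z=H-x$ for the distance to the interface.

\emph{Step 1: a barrier.} We use the elementary facts
\[
E_2'=-E_1,\qquad E_2(0)=1,\qquad\int_0^\infty e^{-y}E_1(y)\,\rd y=\log2,\qquad e^zE_2(z)\ge\frac1{z+2}.
\]
The last one follows from $e^{-z}=zE_2(z)+2E_3(z)$ and $E_3\le E_2$. The function $\Gamma=4-e^{-z}$ is positive for all $z\ge0$, so we may enlarge the domain of integration:
\[
P_0\Gamma\le\frac12\int_0^\infty E_1(|z-y|)(4-e^{-y})\,\rd y
=4-2E_2(z)-\frac{e^{-z}}2\Big(\log2+\int_0^ze^yE_1(y)\,\rd y\Big).
\]
Integration by parts gives $\int_0^ze^yE_1=1-e^zE_2(z)+\int_0^ze^yE_2$. Hence
\begin{align*}
2e^z(\Gamma-P_0\Gamma)&\ge3e^zE_2(z)-1+\log2+\int_0^ze^yE_2(y)\,\rd y\\
&\ge\frac3{z+2}-1+\log(z+2)\ \ge\ \log3\ >\ 1 .
\end{align*}
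Applying $U_0$ to $\frac12e^{-z}\le\Gamma-P_0\Gamma$ yields $U_0(\frac12e^{-z})\le\Gamma\le4$. Since $q_b=\frac12E_2(H+z)\le\frac12E_2(H)e^{-z}$, we conclude that $U_0q_b\le4E_2(H)$.

\emph{Step 2: repeated reflections.} The function $f=U_sq_b$ solves $f=U_0q_b+sU_0Qf$. From $Q1\le1-P_01$ we get $U_0Q1\le1$. Therefore
\[
(1-s)\|f\|_\infty\le4E_2(H).
\]

\emph{Step 3: comparison with $q_b$.} Both $e^{-H/\mu}$ and $e^{-z/\mu}$ are nondecreasing in $\mu$. Chebyshev's integral inequality thus gives $E_2(H)E_2(z)\le E_2(H+z)$. Since $Q1\le\frac12E_2(z)$,
\[
(1-s)\,QU_sq_b\le4E_2(H)\,Q1\le2E_2(H+z)=4q_b .
\]
Apply $U_r$ and evaluate at $x=0$.
\end{proof}

\begin{proposition}\label{prop:steady}
Let $\eta,\zeta\in\A$ have means $s$ and $r$. Then
\[
\big\langle F(\eta)-F(\zeta),\ F'(\eta)(\eta-\zeta)\big\rangle\ge\tfrac12\,b(r)\,b(s)\,\|\eta-\zeta\|^2 .
\]
\end{proposition}

\begin{proof}
Put $h=\eta-\zeta$ and $\bar h=s-r$. By \eqref{eq:F},
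\[
X:=\frac{F(\eta)-F(\zeta)}{b(r)}=h+\bar h(A_1+B_1\eta),\qquad
Y:=\frac{F'(\eta)h}{b(s)}=h+\bar h(A_2+B_2\eta),
\]
where $(A_1,B_1)=(a[r,s],b[r,s])/b(r)$ and $(A_2,B_2)=(a[s,s],b[s,s])/b(s)$. Lemma~\ref{lem:harnack} gives $0\le B_l\le A_l$ and $(1-s)B_l\le4$ for $l=1,2$.

We split each function $f$ into its mean $\bar f$ and its mean-free part $f^\perp$. For the means,
\[
\bar X\,\bar Y=\bar h^2(1+A_1+sB_1)(1+A_2+sB_2)\ge\bar h^2\big(1+(1+s)(B_1+B_2)\big).
\]
For the mean-free parts, completing the square gives
\[
\langle X^\perp,Y^\perp\rangle=\tfrac12\|h^\perp\|^2+\tfrac12\big\|h^\perp+\bar h(B_1+B_2)\eta^\perp\big\|^2-\tfrac12\bar h^2(B_1^2+B_2^2)\|\eta^\perp\|^2 .
\]
Since $0\le\eta\le1$, we have $\|\eta^\perp\|^2\le s(1-s)$. The subtracted term is therefore at most $2s\bar h^2(B_1+B_2)$. Because $2s\le1+s$, adding the two parts gives
\[
\langle X,Y\rangle\ge\bar h^2+\tfrac12\|h^\perp\|^2\ge\tfrac12\|h\|^2 .\qedhere
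\]
\end{proof}

It remains to compare the readings at finite times with the stationary ones. We use either of the weights
\begin{equation}\label{eq:weights}
w(t)=1+\frac{t_+}{2\Lambda\bar\tau},\qquad\text{or}\qquad w(t)=\exp\frac{t_+}{(2\Lambda+1)\tau_+}\quad(\text{if }\tau_+<\infty),
\end{equation}
where $t_+=\max\{t,0\}$.

\begin{proposition}\label{prop:tail}
If the detectors are probability measures on $[t_0,\infty)$, then $\M^\infty-\M$ is Lipschitz on $\A_I$ with constant at most $4\Lambda^2/w(t_0)$.
\end{proposition}

\begin{proof}
Both weights are nondecreasing and satisfy $w(t)\le w(t-t')w(t')$ for $t'\ge0$. Put $\bar w(\omega)=\int_0^\infty e^{-z}w(\tau z)\,\rd z$. In both cases the $m$-average of $\bar w$ over each band is at most $1+1/(2\Lambda)\le7/6$. Write $\|f\|_w=\|wf\|_\infty$.

A flight across depth $r$ takes time $\tau z$, where $z=r/(\mu\ell)$. Hence $w|P_\eta f|\le P^w(w|f|)$, where $P^w$ is obtained from $P_1$ by inserting the factor $w(\tau z)$ in each $S_r$. The operator $P^w-P_1$ is positive, with norm at most $\int(\bar w-1)\,\rd m\le1/(2\Lambda)$. By \eqref{eq:barrier}, $P^wV\le V-\frac12$, and so
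\[
\|(\Id-P_\eta)^{-1}f\|_w\le2\Lambda\|f\|_w .
\]
Let $\eta,\zeta\in\A_I$ and $h=\eta-\zeta$, with value $h_i$ on $\Omega_i$. The same computation gives
\[
\|Q_hf\|_w\le\tfrac12\|h\bar w\|_1\|f\|_w\le\tfrac7{12}\|h\|_1\|f\|_w .
\]

Now let $T_\eta$ be the temperature for the source $\one_{\{t<0\}}\one_{\Omega_i}/m_i$. By linearity,
\[
(\M^\infty-\M)_{ij}(\eta)=\sqrt{Im_i}\int T_\eta(t,0)\,\psi_j(\rd t).
\]
We have $w\,S_r\one_{\{t<0\}}\le e^{-z}w(\tau z)\le\bar w$. It follows that $\|q_\zeta\|_w\le\frac76$, $\|q_\eta-q_\zeta\|_w\le\frac7{12}|h_i|$ and $\|T_\zeta\|_w\le\frac73\Lambda$. By \eqref{eq:diff},
\[
\|T_\eta-T_\zeta\|_w\le\tfrac76\Lambda\big(|h_i|+\tfrac73\Lambda\|h\|_1\big)\le\Lambda^2\big(|h_i|+3\|h\|_1\big).
\]
The claim follows from \eqref{eq:conv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coer} for Design A]
By \eqref{eq:F} and Proposition~\ref{prop:steady}, $\M^\infty$ satisfies \eqref{eq:coer} with the constant $E_2(2H)^2/8=2\kappa$. By Theorem~\ref{thm:mp}, both $\M$ and $\M^\infty$ have Lipschitz constant at most $\Lambda^2$. One of the weights \eqref{eq:weights} satisfies $w(t_*)\ge W$. By Proposition~\ref{prop:tail}, replacing $\M^\infty$ with $\M$ changes the left side of \eqref{eq:coer} by at most
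\[
2\Lambda^2\cdot\frac{4\Lambda^2}W\|\eta-\zeta\|^2=\kappa\|\eta-\zeta\|^2 .\qedhere
\]
\end{proof}

\subsection{Coercivity for modulated readings}\label{sec:B}

When $\ell$ varies, the formula \eqref{eq:F} is no longer available. We use instead the phonons that make one round trip without colliding. Although the source is isotropic, their arrival times have a sharp front at $t_\omega$. In this subsection $C$ depends only on $H,\ell_\pm,v_\pm$ and $\chi$.

Fix a band $\Omega_i$ and consider sources $f(t)\one_{\Omega_i}/m_i$. Each term of the series in Theorem~\ref{thm:mp} is a convolution of $f$ with a positive measure. Hence
\[
T_\eta(t,0)=\int f(t-t')\,R_\eta(\rd t')
\]
for a positive measure $R_\eta$ on $[0,\infty)$ of mass at most $\Lambda$. The collisionless round trips are described by the measure $p_i$ with
\begin{equation}\label{eq:echo}
\begin{aligned}
\int f\,\rd p_i&=\frac1{2m_i}\int_{\Omega_i}\int_0^1e^{-2H/(\mu\ell)}f(t_\omega/\mu)\,\rd\mu\,\rd m\\
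&=\frac1{m_i}\int_{\Omega_i}\int_{t_\omega}^\infty\frac{t_\omega e^{-t/\tau}}{2t^2}f(t)\,\rd t\,\rd m .
\end{aligned}
\end{equation}
We write $\hat R(\xi)=\int e^{-\ri\xi t}R(\rd t)$.

\begin{proposition}\label{prop:fourier}
Let $\eta,\zeta\in\A_I$ and $h=\eta-\zeta$, with value $h_i$ on $\Omega_i$. For all $\xi\in\R$,
\[
\big|\hat R_\eta(\xi)-\hat R_\zeta(\xi)-h_i\hat p_i(\xi)\big|\le C(1+|\xi|)^{-3/2}\big(|h_i|+\|h\|_1\big).
\]
\end{proposition}

\begin{proof}
For bounded $\xi$ this follows from \eqref{eq:lipT}. So let $|\xi|$ be large and put $\lambda=|\xi|^{-1/2}$. For $f=e^{\ri\xi t}$ we have $T_\eta=e^{\ri\xi t}\hat T_\eta(x)$, with $\hat T_\eta(0)=\hat R_\eta(\xi)$ and $\hat T_\eta=\hat q_\eta+\hat P_\eta\hat T_\eta$. Here, with $z_\omega=1/\ell+\ri\xi/v$,
\[
\hat q_\eta(x)=\frac1{2m_i}\int_{\Omega_i}\big[E_2(xz_\omega)+\eta E_2((2H-x)z_\omega)\big]\rd m,
\]
and $\hat P_\eta=\hat P_0+\hat Q_\eta$. The kernels of $\hat P_0$ and $\hat Q_h$ are
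\[
\int_\Omega\frac1{2\ell}E_1(|x-y|z_\omega)\,\rd m\qquad\text{and}\qquad\int_\Omega\frac h{2\ell}E_1((2H-x-y)z_\omega)\,\rd m .
\]

Let $n\in\{1,2\}$, $\operatorname{Re}z>0$ and $s_0\ge1$. Integration by parts gives $|\int_{s_0}^\infty s^{-n}e^{-zs}\rd s|\le2/(s_0|z|)$. Thus $|E_n(z)|\le2/|z|$. Taking $s_0=1/|z|$ also gives $|E_n(z)|\le2+\log(1/|z|)$ for $|z|\le1$. Since $|z_\omega|\ge|\xi|/v_+$,
\[
\|E_n(z_\omega\,\cdot)\|_{L^2(0,\infty)}\le C\lambda,\qquad|E_n(rz_\omega)|\le C\lambda^2\quad\text{for }r\ge H .
\]
With $L^2=L^2(0,H)$, the Minkowski and Cauchy--Schwarz inequalities yield
\begin{gather*}
\|\hat q_\zeta\|_{L^2}\le C\lambda,\qquad\|\hat q_\eta-\hat q_\zeta\|_\infty\le C\lambda^2|h_i|,\qquad\|\hat P_\eta G\|_\infty\le C\lambda\|G\|_{L^2},\\
\|\hat Q_hG\|_\infty\le C\lambda\|h\|_1\|G\|_{L^2},\qquad|(\hat Q_hG)(0)|\le C\lambda^2\|h\|_1\|G\|_{L^2}.
\end{gather*}
For large $|\xi|$ the operators $\hat P_\eta$ and $\hat P_\zeta$ have norm at most $\frac12$ on $L^2$. Hence $\|\hat T_\zeta\|_{L^2}\le C\lambda$. By \eqref{eq:diff}, the difference $\Delta=\hat T_\eta-\hat T_\zeta$ satisfies, at every $x$,
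\[
\Delta=(\hat q_\eta-\hat q_\zeta)+\hat Q_h\hat T_\zeta+\hat P_\eta\Delta .
\]
This first gives $\|\Delta\|_{L^2}\le C\lambda^2(|h_i|+\|h\|_1)$. Now evaluate the same identity at $x=0$. The first term equals $h_i\hat p_i(\xi)$, and the other two are bounded by $C\lambda^3(|h_i|+\|h\|_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coer} for Design B]
Let $k\ge1$. The step source gives $T_i(t,0)=\sqrt{Im_i}\,R_\eta([0,t])$. By Fubini's theorem and Fourier inversion,
\[
\frac{(\M_{i1}+\ri\M_{i2})(\eta)}{\sqrt{Im_i}}=k\int\chi(t)e^{-\ri kt}R_\eta(\rd t)=\frac k{2\pi}\int\hat\chi(\xi)\hat R_\eta(k-\xi)\,\rd\xi .
\]
Put $D_i=k\int\chi(t)e^{-\ri kt}p_i(\rd t)$, and define a real linear map $D$ by
\[
(Dh)_{i1}+\ri(Dh)_{i2}=\sqrt{Im_i}\,D_ih_i .
\]
We have $(1+|k-\xi|)^{-3/2}\le k^{-3/2}(1+|\xi|)^{3/2}$, and $\hat\chi$ decays rapidly. Proposition~\ref{prop:fourier} and \eqref{eq:conv} therefore show that $\M-D$ is Lipschitz on $\A_I$ with constant $Ck^{-1/2}$.

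Next we integrate by parts twice in the time integral of \eqref{eq:echo}. Using $\chi(t_\omega)=1$ and $t_\omega/\tau=2H/\ell$, we obtain
\[
\Big|D_i+\frac{\ri}{m_i}\int_{\Omega_i}\frac v{4H}e^{-2H/\ell}e^{-\ri kt_\omega}\,\rd m\Big|\le\frac Ck .
\]
The amplitude in this integral lies between $\beta$ and $C$. The phases $kt_\omega$, $\omega\in\Omega_i$, lie within distance $1$ of a common value, and $\cos1>\frac12$. Thus $\beta/2\le|D_i|\le C$ for large $k$. Since $|Dh|^2=\frac12\sum_im_i|D_i|^2h_i^2$, this gives
\[
\frac{\beta^2}8\|h\|^2\le|Dh|^2\le C\|h\|^2 .
\]
The left side of \eqref{eq:coer} is therefore at least $(\beta^2/8-Ck^{-1/2})\|h\|^2$. We fix $k_*$ so large that the preceding bounds hold and $Ck_*^{-1/2}\le\beta^2/16$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We do not know whether late readings alone give global convergence when $\ell$ is not constant.

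\section{Optimality of the rate}\label{sec:opt}

We now ask whether other sources, detectors or algorithms could make better use of $n$ noisy readings. In this section $\Omega$ is a compact interval, $v$ is continuous, and the density of $m$ lies between two positive constants. For $0<p\le1$ let
\[
\mathcal H_p=\{\eta\in\A:\ |\eta(\omega)-\eta(\omega')|\le|\omega-\omega'|^p\}.
\]

A \emph{strategy of strength $A$} performs $n$ experiments. Before each one it chooses a source $\varphi$ and a detector $\psi$ with
\[
|\varphi(t,\mu,\omega)|\le\bar\varphi(\omega),\qquad\|\bar\varphi\|_1\|\psi\|_{TV}\le A .
\]
The choice may be random and may depend measurably on all earlier outcomes. The strategy observes $\int T_{\eta_*}(t,0)\psi(\rd t)$ plus an independent $N(0,\sigma^2)$ error, where $\sigma>0$ is fixed. At the end it returns an estimate $\hat\eta$. If all bands have mass $1/I$, the sources \eqref{eq:source} have $\|\bar\varphi\|_1=1$. Algorithm~\ref{alg} with $d=\M(\eta_*)$ is then a strategy of strength $\max_j\|\psi_j\|_{TV}$.

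\begin{theorem}\label{thm:minimax}
Under the assumptions of this section the following hold, with constants independent of $n$.
\begin{itemize}
\item[(i)] Fix detectors as in Design B or, if $\ell$ is constant, probability measures on $[(2\Lambda+1)\tau_+\log W,\infty)$. Take $I=\lceil n^{1/(2p+1)}\rceil$ intervals of equal mass as bands, and the step sizes of Theorem~\ref{thm:main}(ii). For all large $n$ and every $\eta_0\in\A_I$,
\[
\sup_{\eta_*\in\mathcal H_p}\E\|\eta_n-\eta_*\|^2\le Cn^{-2p/(2p+1)} .
\]
\item[(ii)] For every $A>0$ there is $c>0$ such that every strategy of strength $A$ satisfies
\[
\sup_{\eta_*\in\mathcal H_p}\E\|\hat\eta-\eta_*\|^2\ge cn^{-2p/(2p+1)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) The bands have length at most $C/I$. Hence $\|\eta_*-\eta_*^I\|\le CI^{-p}$, and the narrowness condition of Design B holds for large $n$. Theorem~\ref{thm:main}(ii) with $\delta=0$ bounds the error by $C(I^2/n^2+I^{-2p}+I/n)$.

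(ii) Divide $\Omega$, up to endpoints, into $N$ open intervals $O_l$ of equal length. For $\theta\in\{0,1\}^N$ put
\[
\eta_\theta=\sum_l\theta_lf_l,\qquad f_l(\omega)=\min\{1,|\Omega|^{-p}\}\operatorname{dist}(\omega,\R\setminus O_l)^p .
\]
Up to the constant factor, $\eta_\theta$ is the $p$th power of the distance to a closed set, so $\eta_\theta\in\mathcal H_p$. Moreover $\|f_l\|_\infty\le CN^{-p}$ and $\|f_l\|^2\ge cN^{-2p-1}$.

Let $\theta^l$ be $\theta$ with its $l$th entry flipped. For any admissible experiment, let $\Delta_l$ be the difference between the noiseless readings for $\eta_\theta$ and $\eta_{\theta^l}$. By \eqref{eq:lipT},
\[
|\Delta_l|\le CN^{-p}\|\psi\|_{TV}\Big(\int_{O_l}\bar\varphi\,\rd m+m(O_l)\|\bar\varphi\|_1\Big).
\]
Hence $\sum_l\Delta_l^2\le(\sum_l|\Delta_l|)^2\le CA^2N^{-2p}$.

Let $\mathbb P_\theta$ be the law of the whole history of the strategy. By the chain rule for relative entropy, each experiment contributes $\E_\theta\Delta_l^2/(2\sigma^2)$ to $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^l})$. Therefore
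\[
\frac1N\sum_l\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^l})\le\frac{CA^2n}{\sigma^2N^{2p+1}}\le\frac12,
\]
if $N=\lceil C'n^{1/(2p+1)}\rceil$ with $C'$ large. By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta^l}$ has average at most $\frac12$ over $l$.

Let $\hat\theta_l\in\{0,1\}$ minimize $\int_{O_l}|\hat\eta-\hat\theta_lf_l|^2\rd m$. If $\hat\theta_l\neq\theta_l$, then $\int_{O_l}|\hat\eta-\eta_\theta|^2\rd m\ge\frac14\|f_l\|^2$. The two error probabilities of any test between $\mathbb P_\theta$ and $\mathbb P_{\theta^l}$ add up to at least one minus their total variation distance. So $\mathbb P_\theta(\hat\theta_l\ne\theta_l)$ has average at least $\frac14$ over $\theta$ and $l$. The average of $\E_\theta\|\hat\eta-\eta_\theta\|^2$ over $\theta$ is thus at least $\frac N{16}\cdot cN^{-2p-1}$, which proves (ii).
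\end{proof}

\appendix
\section{Nonconvexity of the loss}\label{app}

The convergence theorem of~\cite{JZZ} assumes that, for some $c<\frac12$,
\begin{equation}\label{eq:tcc}
|\M(\eta)-\M(\zeta)-\M'(\zeta)(\eta-\zeta)|\le c\,|\M(\eta)-\M(\zeta)| .
\end{equation}
We show that Theorem~\ref{thm:main} cannot be obtained by verifying \eqref{eq:tcc}, or convexity, on $\A_I$.

\begin{theorem}
In Design A, let $H>3\ell$ and let all readings be taken sufficiently late. Then \eqref{eq:tcc} fails for $\eta\equiv1$, $\zeta\equiv0$ and every $c\le\frac12$. For the exact data $d=\M(1)$, the loss is not convex on $\A_I$.
\end{theorem}

\begin{proof}
We take $\ell=1$ and use the notation of Section~\ref{sec:A}. On the constant $\eta\equiv s$, the map $F$ takes the constant value $f(s)=a(s)+sb(s)$. Let $q_c(x)=\frac12E_2(H-x)$. With $\Xi$ as in the proof of Theorem~\ref{thm:mp}, the functions $q_a$, $q_c$ and $q_b$ are the probabilities that $x+\Xi<0$, that $x+\Xi>H$ and that $x+\Xi>2H$. Thus $1-P_01=q_a+q_c$ and $Q1=q_c-q_b$. It follows that
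\[
f(1)=1,\qquad f(1)-f(0)=(U_0q_c)(0)>0,\qquad f'(0)=\big(U_0(q_b+QU_0q_a)\big)(0).
\]

Let $G(x)=(H+1-x)/(H+1)$, so that $G(x)=\E G(x+\Xi)$. We have $G\ge1$ on $(-\infty,0]$, and the overshoot beyond $H$ has conditional mean at most $1$. Hence $G\ge P_0G+q_a$ on $[0,H]$, and so $U_0q_a\le G$. The same two facts give
\[
q_b+QU_0q_a\le\E\big[G(2H-x-\Xi);\ x+\Xi>H\big]\le\frac2{H+1}\,q_c .
\]
Consequently $0\le f'(0)\le\frac2{H+1}\big(f(1)-f(0)\big)$, and $\frac2{H+1}<\frac12$.

Put $X=\M(1)-\M(0)$ and $Y=\M'(0)1$. By Proposition~\ref{prop:tail}, $|Y|<\frac12|X|$ for sufficiently late readings. Then $|X-Y|>\frac12|X|$, which contradicts \eqref{eq:tcc}. Moreover
\[
L(0)+\langle\nabla L(0),1\rangle=|X|^2-2(X,Y)>0=L(1),
\]
which is impossible for a convex function.
\end{proof}

\end{document}
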